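# The Price of Adaptive Corruption via Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblivious adversary corrupts a distribution before a sample is drawn, while an adaptive adversary inspects the sample and then corrupts it. Blanc and Valiant showed that an $n$-sample algorithm that tolerates the first also tolerates the second, up to error $\epsilon$, if it is run on a random subset of $m=O(n^4\log^2 d/\epsilon^4)$ points. Here $d$ bounds the number of values into which one point can be changed. The optimal overhead was not determined. We observe that the two adversaries choose from Wasserstein balls around the true and the empirical distribution, and we compare these balls through the scalar dual of distributionally robust optimization. We prove that $m=O(n^3\log d\,\log(dn/\epsilon)/\epsilon^2)$ suffices for every corruption cost on a finite domain, and that $m=\Omega(n^3\log^2 d/\epsilon^2)$ is necessary in the worst case. For constant $\epsilon$, the lower bound applies to all algorithms, whether or not they subsample. For the strong contamination model on a large domain $\mathcal X$, subsampling requires $\Theta(n^3\log|\mathcal X|/\epsilon^2)$ points. As an application, $O(\epsilon^{-2})$ random variables suffice to estimate the value of a dense constraint satisfaction problem of fixed arity and alphabet.

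## 1 Introduction

Robust statistics studies learning and testing from data that an adversary has modified (Diakonikolas & Kane, 2023). A corruption model specifies which modifications are allowed, e.g., replacing a fraction of the points, flipping labels, or moving every point by a small distance. It also specifies what the adversary knows. An *oblivious* adversary changes the data distribution, and the learner receives independent samples from the result. An *adaptive* adversary sees the clean sample first, so the corrupted points can depend on one another. Oblivious adversaries are easier to analyze, but adaptive ones are the appropriate model for data poisoning.

Blanc et al. (2022) asked whether the two adversaries are equivalent up to a polynomial change in the sample size. They proved this for additive noise and for statistical query algorithms. Blanc & Valiant (2025) proved it for every corruption model described by a cost function. Their reduction draws $m$ points and passes a random subset of $n$ of them to the original algorithm. It loses at most $\epsilon$ in success probability once $m=O(n^4\log^2 d/\epsilon^4)$, where $d\le|\mathcal X|$ is the degree of the cost function.

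The lower bounds in these two works are of order $n\log|\mathcal X|$, up to logarithmic factors, and concern the subsampling reduction. For unrestricted algorithms, Canonne et al. (2023) found a polynomial separation in Gaussian mean testing, and Lechner et al. (2025) separated the two notions of learnability on an infinite domain. To our knowledge, the optimal polynomial has remained open, both for subsampling and for arbitrary algorithms.

Our starting point comes from off-policy evaluation. Shen et al. (2024) compare the worst-case value of a policy over Wasserstein balls centered at the true and the empirical distribution. They evaluate both dual problems at the same scalar multiplier and note that the dual integrand remains bounded. As a result, their error bound does not depend on the radius. They also show that smoothing the maximum inside the dual costs only the logarithm of the support size. A reduction that works for all corruption models needs the same two features: uniformity over the cost, and logarithmic dependence on the domain. However, their statistical bound concerns a linear objective and grows as $\sqrt{|\mathcal X|}$, while the failure probability of an algorithm is a polynomial of degree $n$ in the distribution.

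In this paper, we remove both obstacles. A fixed-point argument reduces the polynomial objective to one linear objective, to which the dual comparison applies. A multiscale information bound then controls the resulting class of dual integrands. We complement these upper bounds with constructions showing that the cubic dependence on $n$ and the quadratic dependence on $\log d$ are both necessary. The results are summarized below, with the parameter ranges given in Sections 3–5.

| Setting | Sufficient $m$ | Necessary $m$ |
|---|---|---|
| Worst cost of degree $d$, subsampling | $n^3\epsilon^{-2}\log d\,\min\{d,\log(dn/\epsilon)\}$ | $n^3\epsilon^{-2}\log^2 d$ |
| Worst cost of degree $d$, any algorithm, constant $\epsilon$ | $n^3\log d\,\min\{d,\log(dn)\}$ | $n^3\log^2 d$ |
| Strong contamination, subsampling | $n^3\epsilon^{-2}\log\lvert\mathcal X\rvert$ | $n^3\epsilon^{-2}\log\lvert\mathcal X\rvert$ |

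## 2 Problem definition and preliminaries

Let $\mathcal X$ be a finite set and $\Delta(\mathcal X)$ the set of distributions on it. We write $Pg=\mathbb E_{x\sim P}[g(x)]$. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant that may change between occurrences. We use the corruption model of Blanc & Valiant (2025).

**Assumption 2.1.** The cost $c:\mathcal X\times\mathcal X\to[0,\infty]$ satisfies $c(x,x)=0$. It has degree at most $d$, where $d\ge2$: every set $N(x)=\{y:c(x,y)<\infty\}$ has at most $d$ elements.

The degree condition always holds with $d=\max\{2,|\mathcal X|\}$. The Wasserstein uncertainty set around $P$ is
$$
\mathcal U(P)=\{Q\in\Delta(\mathcal X):\ \mathbb E[c(X,Y)]\le1\text{ for some coupling of }X\sim P,\ Y\sim Q\}.
$$
It is compact and convex, and it contains $P$. Other radii are obtained by rescaling $c$.

Let $X_1,\dots,X_m$ be i.i.d. from $P$, with empirical distribution $\hat P$. A sequence $y\in\mathcal X^m$ is *feasible* if $\sum_i c(X_i,y_i)\le m$. For $n\le m$ and a test $f:\mathcal X^n\to[0,1]$, let $\bar f(y)$ be the average of $f(y_{i_1},\dots,y_{i_n})$ over all ordered tuples of distinct indices.

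**Definition 2.2.** The oblivious and adaptive values of $f$ are
$$
V_{\rm obl}=\max_{Q\in\mathcal U(P)}Q^{\otimes n}f,\qquad
V_{\rm ad}=\mathbb E\Big[\max_{y\text{ feasible}}\bar f(y)\Big].
$$
We denote by $\Gamma(n,m,d)$ the supremum of $|V_{\rm ad}-V_{\rm obl}|$ over all $\mathcal X$, $P$, $f$ and all costs of degree at most $d$.

**Remark 2.3.** Let $f(y)$ be the probability that a given algorithm, on input $y$, returns an answer that is invalid for $P$. Then $V_{\rm obl}$ is its failure probability against the best oblivious adversary. The value $V_{\rm ad}$ is the failure probability of its subsampled version against the best adaptive adversary. Thus a bound on $\Gamma$ applies to every statistical task.

Neither value changes if $f$ is averaged over permutations of its arguments. In the upper bounds we therefore take $f$ to be symmetric.

We next recall the dual of Wasserstein distributionally robust optimization (DRO). For $g:\mathcal X\to[0,1]$ and $\lambda\ge0$, define
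$$
g^\lambda(x)=\max_{y\in N(x)}\{g(y)-\lambda c(x,y)\}.
$$

**Lemma 2.4.** For every $P$ and every $g:\mathcal X\to[0,1]$,
$$
\max_{Q\in\mathcal U(P)}Qg=\min_{\lambda\ge0}\{\lambda+Pg^\lambda\}. \tag{2.1}
$$
Moreover,
$$
g^\lambda(x)=\max_{y\in N(x)}\big\{g(y)-\min\{1,\lambda c(x,y)\}\big\}\in[0,1]. \tag{2.2}
$$

The duality is standard (Gao & Kleywegt, 2023). See Appendix B.1 for the finite case.

## 3 Wasserstein DRO for adaptive corruptions

We first reduce the comparison of the two adversaries to a comparison of dual integrands. For $w\in\Delta(\mathcal X^{n-1})$, define
$$
g_w(y)=\sum_{z\in\mathcal X^{n-1}}w(z)f(y,z)\in[0,1].
$$

**Proposition 3.1.** Let $f$ be symmetric and $\hat Q\in\mathcal U(\hat P)$. There exist $Q\in\mathcal U(P)$ and $\lambda\ge0$ such that
$$
\hat Q^{\otimes n}f-Q^{\otimes n}f\le n\,(\hat P-P)g_w^\lambda,
\qquad
w=\int_0^1\big(t\hat Q+(1-t)Q\big)^{\otimes(n-1)}dt. \tag{3.1}
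$$

*Proof.* Write $w(Q)$ for the integral in (3.1), and let $\Pi$ be the Euclidean projection onto $\mathcal U(P)$. The map $Q\mapsto\Pi(Q+g_{w(Q)})$ is continuous, so it has a fixed point $Q\in\mathcal U(P)$ by Brouwer's theorem. Put $w=w(Q)$. The optimality condition for the projection says that $Q$ maximizes $Q'\mapsto Q'g_w$ over $\mathcal U(P)$.

By (2.1), $Qg_w=\lambda+Pg_w^\lambda$ for some $\lambda\ge0$. The same multiplier gives $\hat Qg_w\le\lambda+\hat Pg_w^\lambda$. Finally, differentiating along the segment from $Q$ to $\hat Q$ and using the symmetry of $f$ gives $\hat Q^{\otimes n}f-Q^{\otimes n}f=n(\hat Q-Q)g_w$. ∎

The use of a common multiplier is the step taken from Shen et al. (2024). The fixed point plays a role similar to the minimax argument in the dense model theorem (Reingold et al., 2008).

Bounding (3.1) by $n\|\hat P-P\|_1$, as in Shen et al., gives an error of order $n\sqrt{|\mathcal X|/m}$. The next theorem has no dependence on $|\mathcal X|$ beyond the degree.

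**Theorem 3.2.** Let Assumption 2.1 hold. For all $m\ge n\ge1$, all $P$ and all $f$,
$$
-\frac{3n}{\sqrt m}\ \le\ V_{\rm ad}-V_{\rm obl}\ \le\ C\sqrt{\frac{n^3\log d\,\min\{d,\log(dm)\}}{m}}.
$$
In particular, for $\epsilon\in(0,1)$ we have $\Gamma(n,m,d)\le\epsilon$ whenever
$$
m\ge C\,\frac{n^3\log d\,\min\{d,\log(dn/\epsilon)\}}{\epsilon^2}.
$$

Appendix A.1 contains the proof. Compared with Blanc & Valiant (2025), the sample size is smaller by a factor of $n/\epsilon^2$, up to at most a factor of order $\log(2n/\epsilon)$. The reduction itself is unchanged. It needs no knowledge of the cost, and it calls the original algorithm once.

The main difficulty is that $w$ and $\lambda$ depend on the sample. We show that $w$ lies in a Kullback–Leibler (KL) ball of radius $n\log(3d)$, and we reveal information about it at geometrically increasing precision. Ordinary chaining would pay for this radius, and for the maximum over $d$ points, at every scale. The chain rule for mutual information lets us pay for each of them once over all scales.

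## 4 Lower bounds for adaptive corruptions

We now show that the exponents in Theorem 3.2 cannot be improved.

**Theorem 4.1.** There is a universal $c_0>0$ such that, for all $m\ge n\ge300$ and $d\ge5$,
$$
\Gamma(n,m,d)\ge c_0\min\Big\{1,\sqrt{\frac{n^3\log^2d}{m}}\Big\}.
$$
The bound holds already on a domain with at most $nd^3$ points.

Appendix C.1 contains the proof. For $\epsilon$ below a universal constant, Theorems 3.2 and 4.1 determine the required sample size up to a constant factor when $d\ge5$ is bounded, and also when $d$ is at least a fixed positive power of $n/\epsilon$. Between these regimes, a factor of at most $O(\log(n/\epsilon))$ remains.

The result can also be stated in terms of the domain. If $|\mathcal X|\ge(n/\epsilon)^2$, then the sample size needed to handle every cost on $\mathcal X$ is
$$
\Theta\big(n^3\log^2|\mathcal X|/\epsilon^2\big).
$$
For the lower bound, take $d=\lfloor|\mathcal X|^{1/6}\rfloor$ and pad the domain with unused points.

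Theorem 4.1 leaves open whether a different reduction could do better. The next theorem excludes this.

**Theorem 4.2.** There are universal constants $n_0,c_0>0$ with the following property. For all $n\ge n_0$ and $d\ge5$, there is a binary hypothesis testing problem, on at most $nd^3$ points and with a cost of degree at most $d$, such that:

1. some test with $n$ samples has error at most $0.01$ against every oblivious adversary;
2. every test with $m\le c_0n^3\log^2d$ samples has worst-case error at least $0.49$ against an adaptive adversary.

Appendix C.2 contains the proof. Thus subsampling is optimal among all reductions, in the worst case and up to the logarithmic factor above.

In the construction, the adaptive adversary fits $T\asymp n\log^2d$ hidden bits to the sampling noise. This saves a fraction of order $\sqrt{T/m}$ of its budget. An oblivious adversary can match the saving only by leaving a comparable fraction of the points unchanged or inconsistent. Each corrupted point carries a certificate of $O(\log d)$ bits, which lets $n$ points detect an inconsistent fraction of order $1/n$. The certificates adapt the Merlin–Arthur protocols of Aaronson & Wigderson (2009) and Chakrabarti et al. (2009), in which two messages of about $h$ bits verify one of $h^2$ bits.

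## 5 Wasserstein DRO for strong contamination

The strong contamination model has cost $c(x,y)=\mathbb I\{x\ne y\}/\eta$. The adaptive adversary replaces up to $\eta m$ points, and the oblivious adversary chooses any distribution within total variation distance $\eta$ of $P$. Here $d=|\mathcal X|$, but the dual integrand is simply $g$ truncated from below. This saves one logarithm.

**Theorem 5.1.** Consider strong contamination with $|\mathcal X|\ge2$ and $m\ge n$.

1. For every $\eta\in(0,1]$, $P$ and $f$,
$$|V_{\rm ad}-V_{\rm obl}|\le C\sqrt{n^3\log|\mathcal X|/m}.$$
2. For every $\eta\in(0,1/4]$, there are $c_\eta,n_\eta>0$ such that, if $n\ge n_\eta$ and $|\mathcal X|\ge n^2$, some $P$ and $f$ satisfy
$$
V_{\rm ad}-V_{\rm obl}\ge c_\eta\min\Big\{1,\sqrt{n^3\log|\mathcal X|/m}\Big\}-e^{-c_\eta n}.
$$

The two parts are proved in Appendices A.2 and C.3. Under the conditions of part 2, with $\eta$ fixed and $e^{-c_\eta n}\le\epsilon<c_\eta/2$, subsampling requires $\Theta(n^3\log|\mathcal X|/\epsilon^2)$ points. Unlike Theorem 4.2, this lower bound concerns subsampling only.

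## 6 Value estimation for dense constraint satisfaction

Theorem 3.2 also applies when the adversary only assigns labels. Consider a finite set of variables $\mathcal V$, an alphabet $[d]$, and a payoff $f:(\mathcal V\times[d])^n\to[0,1]$. The value of this constraint satisfaction problem is
$$
{\rm val}=\max_{a:\mathcal V\to[d]}\mathbb E\,f\big((v_1,a(v_1)),\dots,(v_n,a(v_n))\big),
$$
where the $v_i$ are independent and uniform. Draw $m$ variables independently and uniformly. Let ${\rm val}_m$ be the maximum of $\bar f$ over all labelings of the $m$ sampled positions.

**Corollary 6.1.** For all $m\ge n$,
$$
\mathbb E|{\rm val}_m-{\rm val}|\le C\sqrt{\frac{n^3\log d\,\min\{d,\log(dm)\}}{m}}+\frac{n^2}{|\mathcal V|}.
$$

*Proof.* Let $P$ be uniform on $\mathcal V\times\{1\}$. Changing a label has cost zero, and changing a variable has infinite cost. Then $V_{\rm ad}=\mathbb E[{\rm val}_m]$, and $\mathcal U(P)$ consists of the randomized labelings.

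Given $Q\in\mathcal U(P)$, draw one label for each variable independently according to $Q$. The expected payoff of this assignment differs from $Q^{\otimes n}f$ only through tuples with a repeated variable. Hence ${\rm val}\le V_{\rm obl}\le{\rm val}+n^2/|\mathcal V|$.

Changing one sampled variable changes ${\rm val}_m$ by at most $n/m$, so its variance is at most $n^2/m$ by the Efron–Stein inequality. Theorem 3.2 completes the proof. ∎

For fixed arity and alphabet, $O(\epsilon^{-2})$ variables therefore suffice for additive error $\epsilon$. If $|\mathcal V|=O(1/\epsilon)$, one reads the whole instance. The order is optimal, since the problem includes estimating a mean. The earlier bounds we know are $O(\epsilon^{-4}\log(1/\epsilon))$ (Alon et al., 2003) and $O(\epsilon^{-4})$ (Rudelson & Vershynin, 2007, for arity two; Mathieu & Schudy, 2008).

## 7 Conclusion

We used Wasserstein duality to determine the worst-case sample overhead of adaptive corruption. A task that is solvable with $n$ obliviously corrupted samples can require order $n^3\log^2d$ adaptively corrupted samples, and subsampling attains this up to a logarithmic factor. Our bounds match up to constants for bounded degree $d\ge5$, for polynomially large degree, and for subsampling under strong contamination. We have not removed the logarithmic factor for intermediate degrees, nor determined whether another reduction improves on subsampling under strong contamination.

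## References

S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 2009.

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 2003.

V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

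S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.

A. Chakrabarti, G. Cormode, and A. McGregor. Annotations in data streams. *ICALP*, 2009.

I. Diakonikolas and D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, 2023.

T. Lechner, A. Bie, and G. Kamath. On the learnability of distribution classes with adaptive adversaries. *ICML*, 2025.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: Go greedy. *SODA*, 2008.

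A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 2007.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Y. Shen, P. Xu, and M. M. Zavlanos. Wasserstein distributionally robust policy evaluation and learning for contextual bandits. *Transactions on Machine Learning Research*, 2024. arXiv:2309.08748.

R. van Handel. Chaining, interpolation, and convexity. *Journal of the European Mathematical Society*, 2018.

# Appendix

Throughout, $\sigma_i$ and $\sigma_{iy}$ are independent uniform signs, $H$ is Shannon entropy, and $I$ is mutual information. Besides the inequalities of Pinsker, Hoeffding and Doob, we use the following results. See Boucheron et al. (2013) for those without another citation.

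- **Gibbs variational formula.** On a finite set, $\log\mathbb E_\mu e^G=\max_{\nu\ll\mu}\{\mathbb E_\nu G-{\rm KL}(\nu\|\mu)\}$.
- **Bounded differences.** Suppose $G$ is a function of $m$ independent variables, and changing one of them changes $G$ by at most $b$. Then $\mathbb Ee^{\theta(G-\mathbb EG)}\le e^{\theta^2mb^2/8}$, and each tail at distance $s$ has probability at most $e^{-2s^2/(mb^2)}$.
- **Contraction.** For $1$-Lipschitz real functions $h_i$ and a bounded set of vectors $t$, we have $\mathbb E\sup_t\sum_i\sigma_ih_i(t_i)\le\mathbb E\sup_t\sum_i\sigma_it_i$. If each $t_i$ is itself a vector and $h_i$ is $1$-Lipschitz in the Euclidean norm, the bound is $\sqrt2\,\mathbb E\sup_t\sum_{i,y}\sigma_{iy}t_{iy}$ (Maurer, 2016).
- **DKW inequality.** The supremum distance between a distribution function and its empirical version from $m$ samples exceeds $s$ with probability at most $2e^{-2ms^2}$ (Massart, 1990). Its expectation is therefore at most $\sqrt{\pi/(2m)}$.

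## A Proofs for the Upper Bounds

### A.1 Proof of Theorem 3.2

We state two lemmas, which are proved in Appendix B. For a finite set $\mathcal Z$, a distribution $w_0\in\Delta(\mathcal Z)$ and $\ell\ge1$, let
$$
\mathcal W(w_0,\ell)=\{w\in\Delta(\mathcal Z):{\rm KL}(w\|w_0)\le\ell\}.
$$

**Lemma A.1.** Let $d\ge2$. For $i\in[m]$, let $\phi_i(w)=\max_{y\in N_i}\{\langle w,a_{iy}\rangle+b_{iy}\}$, where $1\le|N_i|\le d$, $a_{iy}\in[0,1]^{\mathcal Z}$ and $b_{iy}\in\mathbb R$. Then
$$
\mathbb E\max_{w\in\mathcal W(w_0,\ell)}\sum_{i=1}^m\sigma_i\phi_i(w)\le C\sqrt{m\ell\log(dm)}.
$$

**Lemma A.2.** Let Assumption 2.1 hold and take $\mathcal Z=\mathcal X^{n-1}$. For all $x_1,\dots,x_m\in\mathcal X$,
$$
\mathbb E\sup_{w\in\mathcal W(w_0,\ell),\,\lambda\ge0}\ \sum_{i=1}^m\sigma_ig_w^\lambda(x_i)\le C\sqrt{m\ell\min\{d,\log(dm)\}}.
$$

*Proof of Theorem 3.2.* **Upper bound.** For each sample $S=(X_1,\dots,X_m)$, fix an optimal feasible $y$, and let $\hat Q$ be its empirical distribution. The pairs $(X_i,y_i)$ define a coupling, so $\hat Q\in\mathcal U(\hat P)$. Among $n$ independent uniform indices in $[m]$, a repetition has probability at most $n^2/(2m)$. Hence $\bar f(y)\le\hat Q^{\otimes n}f+n^2/(2m)$.

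Proposition 3.1 gives $Q,w,\lambda$, all functions of $S$, such that
$$
V_{\rm ad}-V_{\rm obl}\le\frac{n^2}{2m}+n\,\mathbb E(\hat P-P)g_w^\lambda
=\frac{n^2}{2m}+n\,\mathbb E(\hat P-\hat P')g_w^\lambda. \tag{A.1}
$$
Here $\hat P'$ is the empirical distribution of an independent sample $S'=(X_1',\dots,X_m')$ from $P$.

Define the distribution
$$
\rho(y)=\sum_x\frac{P(x)+\hat P(x)+\hat P'(x)}3\cdot\frac{\mathbb I\{y\in N(x)\}}{|N(x)|}.
$$
A coupling of finite cost sends $x$ into $N(x)$. Thus $Q(y)\le\sum_{x:\,y\in N(x)}P(x)\le3d\rho(y)$, and likewise $\hat Q(y)\le3d\rho(y)$. By (3.1), $w\le(3d)^{n-1}\rho^{\otimes(n-1)}$ pointwise. It follows that
$$
w\in\mathcal W_{S,S'}:=\mathcal W\big(\rho^{\otimes(n-1)},\,n\log(3d)\big).
$$

Exchanging $X_i$ and $X_i'$ changes neither this set nor the law of $(S,S')$. Therefore
$$
\mathbb E(\hat P-\hat P')g_w^\lambda\le\frac1m\,\mathbb E\sup_{w\in\mathcal W_{S,S'},\,\lambda\ge0}\sum_i\sigma_i\big(g_w^\lambda(X_i)-g_w^\lambda(X_i')\big).
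$$
Condition on $(S,S')$, split the supremum into two, and apply Lemma A.2 to each part. The right-hand side is at most $C\sqrt{n\log d\,\min\{d,\log(dm)\}/m}$. Since $m\ge n$, we also have $n^2/m\le\sqrt{n^3/m}$. Substituting in (A.1) proves the upper bound.

**Lower bound.** Let $Q$ attain $V_{\rm obl}$. Using a coupling that witnesses $Q\in\mathcal U(P)$, draw $Y_i$ given $X_i$ independently for each $i$. Then $\mathbb E\bar f(Y)=V_{\rm obl}$, and the costs $D_i=c(X_i,Y_i)$ are i.i.d. with mean at most one.

We undo some changes to make $Y$ feasible. By linear programming duality, the least fractional number of changes to undo is
$$
R=\min\Big\{\sum_ir_i:\ r\in[0,1]^m,\ \sum_i(1-r_i)D_i\le m\Big\}
=\max_{\lambda\ge0}\Big\{\sum_i\min\{1,\lambda D_i\}-\lambda m\Big\}.
$$
We have $\lambda\ge\mathbb E\min\{1,\lambda D_1\}$ and $\min\{1,\lambda D\}=\int_0^1\mathbb I\{\lambda D>s\}ds$. Thus $R/m$ is at most the supremum distance between the empirical and true distribution functions of the $D_i$. The DKW inequality gives $\mathbb ER\le\sqrt{\pi m/2}$.

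Undoing the most expensive changes first gives an optimal $r$ with at most one fractional coordinate. Hence undoing at most $R+1$ changes suffices. A random subsample meets these positions with probability at most $n(R+1)/m$, whose expectation is at most $3n/\sqrt m$.

The stated sample size follows by solving the two bounds for $m$. ∎

### A.2 Proof of Theorem 5.1, part 1

For strong contamination,
$$
g^\lambda(x)=\max\{g(x),\tau\}=\tau+(g(x)-\tau)_+,\qquad \tau=\big(\max_y g(y)-\lambda/\eta\big)_+\in[0,1].
$$
Let $w$ range over all of $\Delta(\mathcal X^{n-1})$, and let $\tau$ range freely over $[0,1]$. Scalar contraction gives
$$
\mathbb E\sup_{w,\lambda}\sum_i\sigma_ig_w^\lambda(x_i)
\le\mathbb E\Big|\sum_i\sigma_i\Big|+\mathbb E\max_{z\in\mathcal X^{n-1}}\sum_i\sigma_if(x_i,z)
\le\sqrt m+\sqrt{2m(n-1)\log|\mathcal X|}.
$$
Use this estimate in place of Lemma A.2 after (A.1). The bound in the other direction is already part of Theorem 3.2. ∎

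## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 2.4

The left-hand side of (2.1) is a feasible and bounded linear program over kernels $K(\cdot\mid x)$ supported on $N(x)$. Dualize the budget constraint. For a fixed multiplier $\lambda$, the maximization separates over $x$ and has value $\lambda+Pg^\lambda$. Linear programming duality gives (2.1), with the minimum attained.

Choosing $y=x$ shows that both maxima defining $g^\lambda(x)$, with and without truncation, are at least $g(x)\ge0$. A term with $\lambda c(x,y)>1$ is nonpositive in both. The maxima therefore agree, and they are at most one. ∎

### B.2 Proof of Lemma A.1

We first split a distribution into components on which all bounded linear statistics of $w$ concentrate. The argument uses the convex envelope description of strong data processing (Anantharam et al., 2013). See Austin (2020) for related decompositions.

**Lemma B.1.** Let $\Omega$ be finite, let $w:\Omega\to\Delta(\mathcal Z)$, and write $\bar w(\nu)=\mathbb E_\nu w$. For every $\mu\in\Delta(\Omega)$ and $t>0$, there is a finite mixture $\mu=\sum_kp_k\mu_k$ with $p_k>0$ such that
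$$
\sum_kp_k{\rm KL}(\mu_k\|\mu)\le t\sum_kp_k{\rm KL}\big(\bar w(\mu_k)\|\bar w(\mu)\big), \tag{B.1}
$$
and, for all $k$, $a\in[0,1]^{\mathcal Z}$ and $\theta\in\mathbb R$,
$$
\mathbb E_{\mu_k}\exp\big(\theta\langle w-\bar w(\mu_k),a\rangle\big)\le e^{\theta^2/(8t)}. \tag{B.2}
$$

*Proof.* Put $\Psi(\nu)=tH(\bar w(\nu))-H(\nu)$. Choose a finite mixture representing $\mu$ that minimizes $\sum_kp_k\Psi(\mu_k)$. A minimizer exists because the graph of $\Psi$ is a compact subset of a finite-dimensional space, so its convex hull is compact. Every mixture satisfies
$$
\sum_kp_k\Psi(\mu_k)-\Psi(\mu)=\sum_kp_k\Big[{\rm KL}(\mu_k\|\mu)-t\,{\rm KL}\big(\bar w(\mu_k)\|\bar w(\mu)\big)\Big]. \tag{B.3}
$$
Comparison with the trivial mixture proves (B.1).

Fix $k$ and $\nu\ll\mu_k$. For small $s>0$, the vector $\nu_s=(\mu_k-s\nu)/(1-s)$ is a distribution, and ${\rm KL}(\nu_s\|\mu_k)\le\chi^2(\nu_s\|\mu_k)=O(s^2)$. Splitting $\mu_k$ as $s\nu+(1-s)\nu_s$ cannot decrease the objective. Apply (B.3) to this split and drop the nonpositive term involving $\bar w(\nu_s)$. This gives
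$$
0\le s\Big[{\rm KL}(\nu\|\mu_k)-t\,{\rm KL}\big(\bar w(\nu)\|\bar w(\mu_k)\big)\Big]+O(s^2).
$$
Dividing by $s$ and letting $s\to0$ shows that the bracket is nonnegative. Pinsker's inequality then gives
$$
|\langle\bar w(\nu)-\bar w(\mu_k),a\rangle|\le\sqrt{{\rm KL}(\nu\|\mu_k)/(2t)}.
$$
By the Gibbs formula, the logarithm of the left-hand side of (B.2) is at most $\sup_{K\ge0}\{|\theta|\sqrt{K/(2t)}-K\}=\theta^2/(8t)$. ∎

We apply this lemma at several scales. Chaining with mutual information appears in Asadi et al. (2018), and choosing scales by penalized optimization appears in van Handel (2018). Inequality (B.7) below is a conditional form of the selection bound of Russo & Zou (2016).

*Proof of Lemma A.1.* For each sign vector $\sigma$, fix a maximizer $w(\sigma)$. Given $\sigma$, draw $Z\sim w(\sigma)$. Then
$$
I(\sigma;Z)\le\mathbb E\,{\rm KL}(w(\sigma)\|w_0)\le\ell.
$$

**Step 1: the scales.** Let $J=\lceil\log_4m\rceil$. We construct $W_1,\dots,W_J$ and write $F_j=(W_1,\dots,W_j)$, with $F_0$ trivial. Given $F_{j-1}$, apply Lemma B.1 with $t=4^j$ to the conditional law $\mu$ of $\sigma$. Using fresh randomness, set $W_j=k$ with probability $p_k\mu_k(\sigma)/\mu(\sigma)$.

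Given $F_j$, the law of $\sigma$ is then $\mu_{W_j}$, and the law of $Z$ is $\bar w(\mu_{W_j})$. Also, $F_J$ and $Z$ are independent given $\sigma$. Finally, put $F_{J+1}=(F_J,\sigma)$.

Let $\gamma_j=I(Z;W_j\mid F_{j-1})$. By (B.1), the chain rule and data processing,
$$
I(\sigma;W_j\mid F_{j-1})\le4^j\gamma_j,\qquad\sum_{j=1}^J\gamma_j=I(Z;F_J)\le\ell. \tag{B.4}
$$
For $0\le j\le J$ and $a\in[0,1]^{\mathcal Z}$, we also have
$$
\mathbb E\Big[\exp\big(\theta\langle w(\sigma)-\mathbb E[w(\sigma)\mid F_j],a\rangle\big)\,\Big|\,F_j\Big]\le\exp(\theta^24^{-j}/8). \tag{B.5}
$$
This is (B.2) for $j\ge1$ and Hoeffding's lemma for $j=0$.

**Step 2: the signs.** Put $s_{ij}=\mathbb E[\sigma_i\mid F_j]$ and $A_j=\sum_i\mathbb Es_{ij}^2$. For $1\le j\le J$, Pinsker's inequality, the independence of the signs and (B.4) give
$$
A_j\le2\sum_iI(\sigma_i;F_j)\le2I(\sigma;F_j)\le2\sum_{l=1}^j4^l\gamma_l.
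$$
Since $A_{J+1}=m\le4^J$ and $\ell\ge1$,
$$
\sum_{j=0}^J4^{-j}A_{j+1}\le\frac{32}3\sum_{l=1}^J\gamma_l+1\le12\ell. \tag{B.6}
$$

**Step 3: the maxima.** Fix $i$. For $y\in N_i$, write
$$
L_y=\langle w(\sigma),a_{iy}\rangle+b_{iy},\qquad L_{y,j}=\mathbb E[L_y\mid F_j],\qquad\xi_{y,j}=L_{y,j+1}-L_{y,j}.
$$
Let $Y$, a function of $\sigma$, maximize $L_y$. Put $\kappa_j=I(Y;F_{j+1}\mid F_j)$ for $0\le j\le J$. The chain rule gives $\sum_j\kappa_j\le H(Y)\le\log d$.

By (B.5) and conditional Jensen, $\mathbb E[e^{\theta\xi_{y,j}}\mid F_j]\le\exp(\theta^24^{-j}/8)$ for each fixed $y$. Substitute $\theta=\sqrt2\,2^jG$, where $G$ is an independent standard normal variable, and average over $G$. This yields
$$
\mathbb E\big[\exp(4^j\xi_{y,j}^2)\mid F_j\big]\le\mathbb Ee^{G^2/4}=\sqrt2.
$$
Conditionally on $F_j$, apply the Gibbs formula to compare the joint law of $(Y,F_{j+1})$ with the product of its marginals. Averaging over $F_j$ gives
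$$
4^j\,\mathbb E\xi_{Y,j}^2\le\kappa_j+\log\sqrt2\le\kappa_j+1. \tag{B.7}
$$

Let $Y_j$, a function of $F_j$, maximize $L_{y,j}$. Define $E_{ij}=\phi_i(w(\sigma))-\max_yL_{y,j}$. Then
$$
L_{Y_j}-L_{Y_j,j}\ \le\ E_{ij}\ \le\ L_Y-L_{Y,j}=\sum_{l=j}^J\xi_{Y,l}.
$$
By (B.5), the leftmost variable has $L^2$ norm at most $2^{-j-1}$. Together with (B.7), this gives
$$
2^j\|E_{ij}\|_2\le\frac32\sum_{l=j}^J2^{-(l-j)}\sqrt{\kappa_l+1}.
$$
The sequence $(2^{-r})_{r\ge0}$ has sum two. Young's convolution inequality therefore implies
$$
\sum_{j=0}^J4^j\|E_{ij}\|_2^2\le9\sum_{l=0}^J(\kappa_l+1)\le9(\log d+J+1). \tag{B.8}
$$

**Step 4: combining the bounds.** We have $\sigma_i=\sum_{j=0}^J(s_{i,j+1}-s_{ij})$. The $j$th increment is orthogonal to every function of $F_j$, and its $L^2$ norm is at most $\|s_{i,j+1}\|_2$. By Cauchy–Schwarz, (B.6) and (B.8),
$$
\begin{aligned}
\mathbb E\sum_i\sigma_i\phi_i(w(\sigma))
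&=\sum_{i,j}\mathbb E\big[(s_{i,j+1}-s_{ij})E_{ij}\big]\\
&\le\Big(\sum_j4^{-j}A_{j+1}\Big)^{1/2}\Big(\sum_{i,j}4^j\|E_{ij}\|_2^2\Big)^{1/2}\\
&\le\sqrt{108\,m\ell(\log d+J+1)}.
\end{aligned}
$$
The lemma follows from $\log d+J+1\le\log(dm)+2\le4\log(dm)$. ∎

### B.3 Proof of Lemma A.2

**The bound with $\log(dm)$.** Define
$$
\psi(\lambda)=\sum_i\sum_{y\in N(x_i)}\min\{1,\lambda c(x_i,y)\}\in[0,md].
$$
Every summand is nondecreasing in $\lambda$. By (2.2), for every $g:\mathcal X\to[0,1]$,
$$
\sum_i|g^\lambda(x_i)-g^{\lambda'}(x_i)|\le|\psi(\lambda)-\psi(\lambda')|.
$$
Choose one multiplier for each attained value of $\lfloor\psi\rfloor$. This gives a set $\Lambda$ of size at most $md+1$, and restricting $\lambda$ to $\Lambda$ lowers the supremum by at most one.

For fixed $\lambda$, let $G_\lambda=\max_w\sum_i\sigma_ig_w^\lambda(x_i)$. Lemma A.1 applies with $a_{iy}=f(y,\cdot)$ and $b_{iy}=-\lambda c(x_i,y)$. Changing one sign changes $G_\lambda$ by at most two. The exponential moment bound for bounded differences thus gives
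$$
\mathbb E\max_{\lambda\in\Lambda}G_\lambda\le\max_{\lambda\in\Lambda}\mathbb EG_\lambda+\sqrt{2m\log|\Lambda|}\le C\sqrt{m\ell\log(dm)}.
$$

**The bound with $d$.** The maximum of the coordinates of a vector is $1$-Lipschitz in the Euclidean norm. By (2.2) and vector contraction, the expectation in the lemma is at most $\sqrt2$ times
$$
\mathbb E\max_w\sum_{i,y}\sigma_{iy}g_w(y)+\mathbb E\sup_\lambda\Big|\sum_{i,y}\sigma_{iy}\min\{1,\lambda c(x_i,y)\}\Big|,
$$
where each sum has at most $md$ terms.

For the first term, put $G(z)=\sum_{i,y}\sigma_{iy}f(y,z)$. For every $\theta>0$, the Gibbs formula gives $\theta\langle w,G\rangle\le\ell+\log\langle w_0,e^{\theta G}\rangle$. By Jensen's inequality, the first term is at most $\ell/\theta+\theta md/2$. Optimizing over $\theta$ gives $\sqrt{2md\ell}$.

For the second term, order the pairs $(i,y)$ by decreasing cost. Since $\min\{1,\lambda c\}=\int_0^1\mathbb I\{\lambda c>s\}ds$, the sum is an average of partial sums of the signs in this order. Doob's inequality bounds the expected largest absolute partial sum by $2\sqrt{md}$. ∎

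## C Proofs for the Lower Bounds

### C.1 Proof of Theorem 4.1

We begin with an estimate on sampling noise.

**Lemma C.1.** Let $B$ be a sum of independent symmetric $\{-1,0,1\}$-valued variables, with $\mathbb EB^2=\mu>0$. Then $\mathbb E|B|\ge\frac12\min\{\mu,\sqrt\mu\}$.

*Proof.* Expanding the fourth power gives $\mathbb EB^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|B|\ge(\mathbb EB^2)^{3/2}/(\mathbb EB^4)^{1/2}\ge\mu/\sqrt{1+3\mu}$. ∎

**The instance.** Fix integers $k\ge8$ and $h\ge1$, and a number $0<\delta\le1/k$. A *question* is a tuple
$$
q=(u,i,j,r)\in[k]\times[h]\times[h]\times\mathbb F_2^h.
$$
We call $u$ its *block* and $(u,i,j)$ its *cell*. There are $T=kh^2$ cells.

The domain consists of *raw* points $(q,b)$ with $b\in\mathbb F_2$, and *certified* points $(q,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F_2^h$. Set
$$
c\big((q,b),(q,\alpha,\beta)\big)=\frac{\mathbb I\{\alpha_i\ne b\}}{1/2-\delta}.
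$$
All other moves between distinct points have infinite cost. The degree is $4^h+1$, and the domain has $kh^22^h(2+4^h)\le2k\cdot64^h$ points. Let $P$ be uniform on the raw points. We call a move with $\alpha_i\ne b$ a *mismatch*. The budget allows a fraction $1/2-\delta$ of mismatches.

Given matrices $M=(M_1,\dots,M_k)$ in $\mathbb F_2^{h\times h}$, the *honest* point for $q$ is $(q,M_ue_j,M_u^\top r)$, where $e_j$ is the $j$th basis vector. Let $Q_M$ be its law when $q$ is uniform.

The test $f$ reads $2k$ points and rejects if any of them is raw. For each block that occurs among the first $k$ points, its earliest occurrence is the *reference* for that block. Consider each of the last $k$ points, say $((u,i,j,r),\alpha,\beta)$. If its block has a reference $((u,i',j',r'),\alpha',\beta')$, the test checks that
$$
\langle r',\alpha\rangle=\beta'_j. \tag{C.1}
$$
It accepts, meaning $f=1$, if all checks pass. Points that are honest for a common $M$ are always accepted.

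**Lemma C.2.** Every $Q\in\mathcal U(P)$ satisfies $Q^{\otimes2k}f\le1-k\delta/8$.

*Proof.* Moves preserve the question, so $q$ is uniform under $Q$. Given $q$, let $p_\perp(q)$ be the probability of a raw point. For $a\in\mathbb F_2$, let $p_a(q)$ be the probability of a certified point with $\alpha_i=a$.

The original bit $b$ is uniform given $q$. In any coupling, the conditional probability of a mismatch is therefore at least $\max\{p_0,p_1\}-1/2$. The budget constraint implies
$$
\bar\delta:=\mathbb E_q\big[p_\perp+\min\{p_0,p_1\}\big]=1-\mathbb E_q\max\{p_0,p_1\}\ge\delta.
$$

Suppose $p_0(q),p_1(q)>0$. Draw $\alpha^0$ and $\alpha^1$ independently from the conditional laws of $\alpha$ given $q$ and $\alpha_i=0$ or $\alpha_i=1$, respectively. Define
$$
\zeta(q,r')=\Pr\big(\langle r',\alpha^0\rangle\ne\langle r',\alpha^1\rangle\big).
$$
Since $\alpha^0\ne\alpha^1$, the average of $\zeta(q,r')$ over uniform $r'$ is $1/2$. For the remaining questions, put $\zeta=1/2$. Whatever the value of $\beta_j'$, a point with question $q$ is certified and fails (C.1) with probability at least $\min\{p_0,p_1\}\zeta(q,r')$.

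Let $r'_u$ be the vector in the question of the reference for block $u$, when it exists. Define the following function of the first $k$ questions:
$$
D=\mathbb E_q\Big[p_\perp(q)+\mathbb I\{u\text{ has a reference}\}\min\{p_0(q),p_1(q)\}\,\zeta(q,r_u')\Big].
$$
Given the first $k$ points, either the test has already rejected, or each later point independently causes rejection with probability at least $D$. Hence $Q^{\otimes2k}f\le\mathbb Ee^{-kD}$.

A block has a reference with probability $1-(1-1/k)^k\ge1/2$, and in that case $r_u'$ is uniform. Thus $0\le D\le\bar\delta$ and $\mathbb ED\ge\bar\delta/4$. By convexity of the exponential, and since $k\delta\le1$,
$$
\mathbb Ee^{-kD}\le1-\frac{\mathbb ED}{\bar\delta}\big(1-e^{-k\bar\delta}\big)\le1-\frac{1-e^{-k\delta}}4\le1-\frac{k\delta}8.\qquad∎
$$

**The attack.** Given $m$ samples from $P$, set $M_u(i,j)$ to the majority of the bits observed in cell $(u,i,j)$. Break ties, including empty cells, by independent fair coins. Replace every point by the honest point for its question.

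**Lemma C.3.** The attack makes at most $m/2$ mismatches. Its output has law $\mathbb E_M[Q_M^{\otimes m}]$ with $M$ uniform. If $\delta\le\frac18\sqrt{T/m}$, the output is feasible with probability at least $1-e^{-\min\{m,T\}/32}$.

*Proof.* Given the questions, the entries of $M$ are independent fair bits. Thus $M$ is uniform and independent of the questions, which proves the statement about the law.

For a cell $e$, let $B_e$ be the number of ones minus the number of zeros observed in it. Put $B=\sum_e|B_e|$. The number of mismatches is $(m-B)/2\le m/2$, so the output is feasible exactly when $B\ge2\delta m$.

Lemma C.1 with $\mu=m/T$ gives $\mathbb EB\ge\frac12\min\{m,\sqrt{mT}\}$. Since also $\delta\le1/8$, we have $2\delta m\le\frac14\min\{m,\sqrt{mT}\}$. Changing one sample changes $B$ by at most two, so bounded differences gives the claim. ∎

*Proof of Theorem 4.1.* Take
$$
k=\lfloor n/2\rfloor\ge150,\qquad h=\lfloor\log_4(d-1)\rfloor,\qquad\delta=\min\Big\{\frac1k,\frac18\sqrt{\frac Tm}\Big\}.
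$$
The degree is at most $d$, the domain has at most $nd^3$ points, and $\delta m\ge1$. If $n$ is odd, the test ignores its last input.

Run the attack. If its output is infeasible, leave at most $\lceil\delta m\rceil\le2\delta m$ of the mismatched points raw, which restores feasibility. The test can reject only if it reads one of these points. By Lemma C.3,
$$
V_{\rm ad}\ge1-e^{-k/32}\cdot2k\cdot2\delta\ge1-k\delta/16.
$$
Combining this with Lemma C.2 gives
$$
V_{\rm ad}-V_{\rm obl}\ge\frac{k\delta}{16}=\frac1{16}\min\Big\{1,\frac18\sqrt{\frac{k^3h^2}m}\Big\}.
$$
The theorem follows because $k\asymp n$ and $h\asymp\log d$. ∎

### C.2 Proof of Theorem 4.2

Use the same instance with $k=\lfloor n/80\rfloor$, $h=\lfloor\log_4(d-1)\rfloor$ and $\delta=1/k$. The null hypothesis is that the clean distribution is $P$. The alternative is that it is $Q_M$ for some $M$.

**Part 1.** Run $f$ on 40 disjoint groups of $2k$ samples, and choose the alternative if all groups are accepted. Certified points cannot be moved, so this test never errs under the alternative. Under the null, Lemma C.2 bounds its error by $(7/8)^{40}<0.01$.

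**Part 2.** Let $m\le k^3h^2/64$, so that $\delta\le\frac18\sqrt{T/m}$. For large $n_0$, the attack is feasible with probability at least $0.99$. When $m\ge150$, this follows from Lemma C.3. When $m<150$, all sampled cells are distinct with probability at least $1-m^2/(2T)\ge0.99$, and then there are no mismatches.

Under the null, let the adversary use the attack when it is feasible and do nothing otherwise. The resulting law is within total variation distance $0.01$ of $\mathbb E_M[Q_M^{\otimes m}]$. For any test, the error under the null and the average error over uniform $M$ therefore sum to at least $0.99$. One of them is at least $0.49$. ∎

### C.3 Proof of Theorem 5.1, part 2

**The instance.** Let $k=\lfloor n/2\rfloor$ and $s=\lfloor\eta k/16\rfloor$. Let $a$ be the largest integer with $4^a\le|\mathcal X|/2$, and let $\mathbb F$ be the field with $2^a$ elements. Then $|\mathbb F|>\sqrt{|\mathcal X|/8}\ge n/3\ge2s$. Put
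$$
T=sa,\qquad\delta=\frac18\min\Big\{\eta,\sqrt{\eta T/m}\Big\}.
$$
Fix a bijection $v\mapsto p_v$ from $\{0,1\}^T$ to the polynomials of degree less than $s$ over $\mathbb F$.

Choose disjoint parts of $\mathcal X$ to represent *data points* $[T]\times\{0,1\}$, *symbols* $\mathbb F^2$, and one idle point. This is possible because $2T+1\le|\mathcal X|/2$ for large $n$. Let $P$ give mass $(\eta+\delta)/T$ to each data point and the remaining mass to the idle point. For $v\in\{0,1\}^T$, the set
$$
A_v=\{(e,1-v_e):e\in[T]\}
$$
has $P(A_v)=\eta+\delta$.

The test scans its first $k$ inputs for symbols with distinct first coordinates, and rejects if it finds fewer than $s$. Otherwise, it interpolates the first $s$ of them to obtain a polynomial $p_v$. It accepts exactly when none of the next $k$ inputs lies in $A_v$.

**Oblivious value.** Every $Q\in\mathcal U(P)$ has $Q(A_v)\ge\delta$ for all $v$. Conditioning on the first $k$ inputs gives $V_{\rm obl}\le e^{-k\delta}$.

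**Adaptive value.** Let $B_e$ be the number of sampled copies of $(e,1)$ minus the number of copies of $(e,0)$. Let $v_e$ be a majority bit, and let $R$ be the number of sample points in $A_v$. Since $\mathbb EB_e^2\ge\eta m/T$, Lemma C.1 gives $\sum_e\mathbb E|B_e|\ge4\delta m$. Hence
$$
\mathbb ER=(\eta+\delta)m-\frac12\sum_e\mathbb E|B_e|\le(\eta-\delta)m.
$$
The variable $R$ is the sum over $e$ of the smaller of the two counts, so changing one sample changes it by at most one. Thus $\Pr(R>\eta m)\le e^{-2\delta^2m}$.

When $R\le\eta m$, the adversary replaces exactly $\lfloor\eta m\rfloor\ge\eta m/2$ points, including all points in $A_v$. Each is replaced by a symbol $(z,p_v(z))$ with an independent uniform $z\in\mathbb F$. The test then accepts whenever it finds $s$ distinct first coordinates.

By Hoeffding's inequality for sampling without replacement, the first $k$ subsampled points contain at least $k'=\lceil\eta k/4\rceil$ symbols, except with probability $e^{-\eta^2k/8}$. Until $s$ distinct first coordinates have appeared, each symbol gives a new one with conditional probability at least $1/2$. Since $s\le k'/4$, comparison with a binomial variable shows that $k'$ symbols give fewer than $s$ distinct coordinates with probability at most $e^{-k'/8}$. Therefore
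$$
V_{\rm ad}-V_{\rm obl}\ge1-e^{-k\delta}-e^{-2\delta^2m}-e^{-\eta^2k/8}-e^{-\eta k/32}.
$$

For fixed $\eta$ and large $n$, we have $T\asymp n\log|\mathcal X|$ and $\delta^2m=\min\{\eta^2m,\eta T\}/64=\Omega(n)$. After choosing $c_\eta$ small and $n_\eta$ large, the last three exponentials sum to at most $e^{-c_\eta n}$, while
$$
1-e^{-k\delta}\ge\tfrac12\min\{1,k\delta\}\ge c_\eta\min\Big\{1,\sqrt{n^3\log|\mathcal X|/m}\Big\}.\qquad∎
$$
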